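# Real-Time Deferrable Load Control with Gaussian Forecast Errors: The Minimax Cost of Uncertainty, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deferrable loads can offset fluctuations in renewable generation, but they must be scheduled before future generation and arrivals are known. The standard average-case analysis of the resulting load variance assumes that the remaining load can be made flat at every step. We drop this assumption and determine, up to logarithmic factors, the worst-case gap in expected load variance between the best real-time controller and the offline optimum.

The model has Gaussian forecast errors generated by a causal filter, independent bounded batches of arrivals, and known statistics. There may be any number of loads, each with its own constant rate limit and a window of at least $W$ slots. At a fixed power scale, and for an absolutely summable filter with nonzero sum, the gap is of order $\min\{\kappa/W,\,W^{-2/3}\}$, where $\kappa\ge1$ measures the plugged-in charging capacity. For a filter that decays like $t^{-1/2-\beta}$ with $0<\beta<1/2$, it is of order $\min\{(\kappa/W)^{2\beta},\,W^{-2\beta/(1+\beta)}\}$. These rates hold for every horizon of at least $2W$ slots. In contrast, the gap of shrinking-horizon model predictive control need not vanish.

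## Keywords

Deferrable load control; Demand response; Minimax regret; Correlated forecast errors

## 1. INTRODUCTION

An electric vehicle needs a fixed amount of energy before it leaves, and its owner rarely cares when that energy is delivered. A utility can use this freedom to flatten the load left after renewable generation. With perfect information, the flattest schedule solves a convex program [9]. In real time, the utility has only forecasts of the weather and of the loads still to arrive. A basic question is how much this uncertainty must cost.

Gan, Wierman, Topcu, Chen and Low [10] gave an average-case answer. They modeled forecast errors by a causal filter and computed the expected load variance of a shrinking-horizon controller. Over $T$ slots it is $O(\ln T/T)$ for summable filters.

Their calculation assumes that every re-computed plan is perfectly flat. Deadlines, rate limits and the nonnegativity of charging then play no role, and the fleet behaves like one unconstrained store of energy. The follow-up paper [5] names this assumption as the main limitation of the theory and leaves its removal open.

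*Summary and contributions of this paper.*

**We determine, up to logarithmic factors, the worst-case cost of uncertainty when the constraints of the loads are allowed to bind.** We assume Gaussian errors, independent arrival batches with finitely many outcomes, known statistics, and loads with interval windows and constant rate limits. The base load, the batch energies and the average demand have a bounded scale. Section 2 gives the precise model.

First, we construct a real-time controller that always meets every constraint (Section 3). Its gap to the offline optimum is bounded in terms of the shortest window $W$, the plugged-in capacity $\kappa$ and the filter (Theorem 1). The bound does not depend on the horizon or the number of loads, and it requires no flatness or non-degeneracy condition.

Second, we prove a matching lower bound for summable filters with nonzero sum and for power-law filters (Theorem 2). The result is that the horizon $T$ in the rate of [10] must be replaced by an *effective horizon*
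$$L=\max\{W/\kappa,\;W^{1/(1+\beta)}\}.$$
Here $\beta\le1/2$ describes the memory of the errors, and the minimax gap is $L^{-2\beta}$ up to logarithms (Corollary 1). For short-memory errors and unrestricted capacity, this is $W^{-2/3}$. Random arrivals alone already force that rate.

Third, we show that the controller of [10] can have a non-vanishing gap, even with one load and white noise (Proposition 1).

The results concern attainable performance. We do not optimize constants or bound running times.

*Related work.*

The closest papers are [10] and [5]. The latter proves concentration of the load variance under the same flatness assumption. Zhou and Chen [17] extend the controller to non-interruptible demands. Subramanian et al. [13] show that rate limits obstruct optimal causal scheduling. Nakahira, Ferragut and Wierman [12] characterize variance-minimizing distributed schedulers. We know of no earlier minimax rate for the model studied here.

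Logarithmic and polylogarithmic regret bounds are known for multi-secretary and online allocation problems [2, 3, 15, 16]. They treat a fixed set of resources and independent requests. In our problem every load is a resource, resources arrive at random in arbitrary numbers, and the noise is correlated. Theorem 2 shows that polylogarithmic regret is then impossible in general.

Several of our tools have precedents. The sequential Gaussian coupling is the Knothe–Rosenblatt map, as used by Talagrand [14]. Steering a random sequence online into a prescribed set appears in [7]. The two-level buffer feedback follows Berry and Gallager [1]. The staircase in the lower bound is a standard hard instance for isotonic regression, where cube-root rates are familiar [11].

The main new ingredient is a dichotomy. In any fleet, the loads that need individual control have small total rate, and all the others can share a buffer despite their different deadlines and rate limits.

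## 2. MODEL OVERVIEW AND NOTATION

There are $T$ slots of unit length. We write $\|\cdot\|$ for the Euclidean norm and $[y]_a^b$ for the point of $[a,b]$ nearest to $y$.

### 2.1 Renewable generation and non-deferrable load

As in [10], the *base load* is non-deferrable load minus renewable generation:
$$b(t)=\bar b(t)+\sigma\sum_{s=1}^{t}f(t-s)e(s).$$
The profile $\bar b$ is deterministic. The filter satisfies $f(0)=1$ and $\|f\|<\infty$. The innovations $e(1),\dots,e(T)$ are independent standard normal variables, and $e(s)=0$ for $s\le0$.

### 2.2 Deferrable load

Load $n$ has a window $I_n$, which is an interval of slots, a rate limit $r_n$, and an energy request $0<P_n\le r_n|I_n|$. Its schedule must satisfy
$$0\le p_n(t)\le r_n\mathbf 1\{t\in I_n\},\qquad \sum_t p_n(t)=P_n. \tag{1}$$

Loads come in finitely many *batches*, independent of each other and of $e$. A batch is a random finite list of loads with finitely many possible values. It is revealed at a fixed slot, and its windows start at or after that slot. For example, the arrivals in one slot may form a batch. Batches need not be identically distributed.

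The index $n$ runs over all loads in all possible values of all batches. Let $X_n$ indicate that load $n$ is realized, and let $w_n=\mathbf E X_n>0$.

We consider the instances satisfying the following conditions, with $2\le W\le T$, $M>0$ and $\kappa\in[1,\infty]$.

- **(A1) Windows.** $|I_n|\ge W$ for all $n$.
- **(A2) Scale.** Every batch requests energy at most $M$, and $\sigma\|f\|\le M$. For all $t$, we have $|\bar b(t)|\le M$ and $\sum_{n:\,t\in I_n}w_nP_n/|I_n|\le M$.
- **(A3) Capacity.** $\sum_{n:\,t\in I_n}w_nr_n\le\kappa M$ for all $t$.

Taking $\kappa=\infty$ removes (A3). A load known in advance may request more than $M$, since it is equivalent to several proportional copies, each a deterministic batch.

### 2.3 The deferrable load control problem

The aggregate load is $d=b+x$, where $x=\sum_nX_np_n$. Its variance is
$$V(d)=\frac1T\sum_t\Big(d(t)-\frac1T\sum_s d(s)\Big)^2 .$$
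A *real-time controller* knows the statistics of the instance and may randomize. It chooses $p_n(t)$ from $e(1),\dots,e(t)$ and the batches revealed so far, and it must satisfy (1) almost surely.

Let $d^*$ minimize $V$ in hindsight. The *gap* of a controller is
$$\mathrm{Gap}=\mathbf E\,[V(d)-V(d^*)].$$
All feasible schedules use the same total energy, and they form a convex set. Hence
$$T\,(V(d)-V(d^*))=\|d\|^2-\|d^*\|^2\ge\|d-d^*\|^2. \tag{2}$$
The *minimax gap* $\mathrm{Gap}^*$ is the supremum, over instances with given $(T,W,M,\kappa,f)$, of the infimum of Gap over controllers.

## 3. ALGORITHM DESIGN

We first compute a plan that meets each energy request in expectation. We then give two ways to meet the requests exactly, and a rule that assigns each load to one of them.

Fix an integer $\Delta\ge1$ and set
$$\Phi=\sum_{0\le j<\Delta}|f(j)|,\qquad h(t)=\sum_{0\le j<\Delta}f(j)e(t-j),\qquad \varepsilon=(\Phi^2/W)^{1/3}.$$
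The controller works with the surrogate base load
$$b'(t)=\bar b(t)+[\sigma h(t)]_{-M\sqrt{2\ln W}}^{M\sqrt{2\ln W}}.$$

Throughout this section we measure power in units of $2M(1+\sqrt{2\ln W})$ and add $1/2$ to the base load, which does not affect variances. Then $b'(t)\in[0,1]$ is a nondecreasing 1-Lipschitz function of $h(t)$.

We also replace $r_n$ by $\min\{r_n,P_n\}$, which leaves (1) unchanged. Every batch now has total energy and total rate at most 1.

### 3.1 A plan that is feasible in expectation

Each load is given a threshold $\lambda_n$ and charges when the planned aggregate load $d^\circ(t)$ is below it:
$$u_n(t)=\mathbf 1\{t\in I_n\}\,[W(\lambda_n-d^\circ(t))]_0^1,\qquad x^\circ(t)=\sum_nw_nr_nu_n(t).$$

LEMMA 1. *There are thresholds $\lambda_n\in[0,3]$ and functions $d^\circ(t)$ of $h(t)$ such that:*

*(a) $d^\circ(t)=b'(t)+x^\circ(t)\in[0,2]$ for every value of $h(t)$, and $r_n\sum_t\mathbf Eu_n(t)=P_n$;*

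*(b) as functions of $h(t)$, $d^\circ(t)$ is nondecreasing, $x^\circ(t)$ is nonincreasing, and both are 1-Lipschitz;*

*(c) every feasible schedule, causal or not, satisfies $\mathbf E\|b'+x\|^2\ge\mathbf E\|d^\circ\|^2-2T/W$.*

Cut the horizon into *blocks* of $W$ slots, the last possibly shorter. Cut each load into one *piece* per block, with energy $r_n\sum_t\mathbf Eu_n(t)$ summed over that block. Discard pieces with no energy.

From now on we work in one block. The symbols $I_n$ and $P_n$ refer to the piece, and $k_n=P_n/r_n$ is its duration. A piece is *late* if its window contains the last slot of the block, and *early* otherwise. By (A1), an early window contains the first slot. By Lemma 1(a), $\sum_nw_nP_n\le2W$ in each block.

Both algorithms below produce proposals $q_n(t)\in[0,r_n]$ for $t\in I_n$. These pass through a *guard*. If the piece still needs energy $y$ and has $j$ slots left after $t$, the guard sets
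$$p_n(t)=[q_n(t)]_{y-jr_n}^{\,y}.$$

LEMMA 2. *The guarded schedule satisfies (1), and $\sum_t|p_n(t)-q_n(t)|=|P_n-\sum_tq_n(t)|$.*

Lemmas 1 and 2 are proved in Section A.1. We measure the performance on a set $G$ of pieces by
$$\mathcal L(G)=\mathbf E\sum_t\big(2d^\circ(t)z(t)+3z(t)^2\big),\qquad z(t)=\sum_{n\in G}\big(X_np_n(t)-w_nr_nu_n(t)\big).$$

### 3.2 Individual control

In the first method, a piece follows its plan on a slightly altered copy of the innovations. The copy is chosen so that the plan delivers almost exactly the right energy. Let $\mathcal N$ be the standard normal distribution function.

**Algorithm 1** (individual control of piece $n$)

Let $\nu_n$ be the law of $e$ conditioned on $A_n=\{|\sum_tu_n(t)-k_n|\le2/W\}$.

(i) For $t=1,2,\dots$, take the conditional law under $\nu_n$ of coordinate $t$, given that the earlier coordinates are $\tilde e(1),\dots,\tilde e(t-1)$. Let $\tilde e(t)$ be its $\mathcal N(e(t))$-quantile.

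(ii) Compute $\tilde h(t)$ from $\tilde e$ as $h(t)$ is computed from $e$. Let $\tilde u_n(t)$ be $u_n(t)$ evaluated at $\tilde h(t)$.

(iii) Propose $r_n\tilde u_n(t)$ and apply the guard.

On arrival, a piece can carry out the earlier steps from the observed history.

LEMMA 3. *Suppose $\varepsilon\le1/6$ and $r(G):=\sum_{n\in G}w_nr_n\le W$. If every piece in $G$ runs Algorithm 1, then $\mathcal L(G)=O(r(G)\,\Phi^2\ln W+1)$.*

The proof is in Section A.2. The loss depends on the total rate of the pieces and not on their number.

### 3.3 Pooled control

Let $d_{\min}(t)$ be the infimum of $d^\circ(t)$ over all values of $h(t)$. Call a piece *poolable* if
$$k_n\le\varepsilon W\qquad\text{and}\qquad\lambda_n\le\min_{t\in I_n}d_{\min}(t)+2\varepsilon. \tag{3}$$
Such a piece charges only near the lowest load level possible in its window. Its energy can therefore be exchanged cheaply with that of other poolable pieces.

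Let $G$ be a set of poolable pieces that are all late or all early. Sums over $n$ now run over $G$, and time sums start at the beginning of the block. Put
$$\ell=10\ln W,\qquad Q=\ell\,\Phi^2/\varepsilon=\ell\varepsilon^2W,\qquad B=\lceil200\,\ell Q\rceil,$$
$$x_G(t)=\sum_nw_nr_nu_n(t),\qquad a(t)=\sum_nX_nr_n\mathbf Eu_n(t).$$
Let $J$ be the last $2B$ slots of the block if $G$ is late, and the first $2B$ slots if $G$ is early. If the block is shorter than this, $J$ is the whole block. The other slots are *regular*.

**Layers.** Order $G$ by decreasing $\lambda_n$, with ties broken in a fixed way. The *position* of $n$ at $t\in I_n$ is the sum of $w_ir_i$ over the pieces $i$ up to and including $n$ that have $t\in I_i$. The piece is:

- *upper* if its position is at most 4;
- *middle* if its position lies in $(4,5\ell]$;
- *lower* otherwise.

Positions are deterministic. They are nondecreasing in time for late groups and nonincreasing for early groups.

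Let $u_*(t)$ be the value of $u_n(t)$ for the first lower piece, or 0 if there is none. At regular slots define the *own share*
$$o_n(t)=\begin{cases}u_n(t)&\text{if $n$ is upper,}\\ (u_n(t)-u_*(t))^+&\text{otherwise,}\end{cases}$$
and set $o_n(t)=0$ on $J$. Lower pieces have no own share.

Let $\Gamma_n(t)=r_n\sum_{s\le t}\mathbf Eo_n(s)$, and let $\Gamma_n$ be its final value. Define
$$R_n=\min\{\Gamma_n,3Qr_n\},\qquad \eta_n=\min\{1,Q/k_n\}.$$
We call $R_n$ the *reserve*.

Consider the regular slots of $I_n$ at which $n$ is not upper. Let $t_n$ be the first of them in a late group and the last of them in an early group. If there are none, set $t_n=\infty$. A piece with $t_n=\infty$ and $R_n>0$ is *stranded*.

**The queue.** A *bundle* is a vector of energies, one for each piece, stamped with a regular slot. Bundles are served in the order of their stamps. Serving a fraction of a bundle delivers that fraction of each component.

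**Algorithm 2** (pooled control of $G$)

(i) *Direct service.* On $J$, give each piece $r_n\mathbf Eu_n(t)$. At regular slots give it $(1-\eta_n)r_no_n(t)$, cut off when the total over regular slots reaches $\Gamma_n-R_n$. Call this last amount $\mu_n(t)$, with $\mu_n=0$ on $J$, and put $m(t)=\sum_nX_n\mu_n(t)$.

(ii) *Slot bundles.* For each regular $t$, form a bundle stamped $t$ with components $X_nr_n\mathbf E[u_n(t)-o_n(t)]$.

(iii) *Reserve bundles.* Sweep the regular slots, forward for a late group and backward for an early group. At slot $t$, add to a heap the reserves of the realized pieces with $t_n=t$. While the pieces with energy in the heap have total rate at least 6, let $k$ be their smallest ratio of heap energy to rate. Remove $kr_n$ from each of them to form a bundle stamped $t$.

(iv) *Feedback.* Set $\hat x(t)=a(t)$ on $J$, and let $D(t)=\sum_{s\le t}(\hat x(s)-a(s))$. At regular slots set
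$$\hat x(t)=\begin{cases}\max\{m(t),\,(1-3\varepsilon)x_G(t)-\varepsilon\}&\text{if }D(t-1)>0,\\ \max\{m(t),\,(1+3\varepsilon)x_G(t)\}&\text{otherwise.}\end{cases}$$
Let $Y(t)$ be the sum of $\hat x(s)-m(s)$ over regular $s\le t$.

(v) *Queue service.* On $J$, serve the queue at unit power. At regular slots, bring its cumulative service to $(Y(t)-B)^+$ for a late group and to $Y(t)+2B$ for an early group. Service stops whenever no formed bundle is left.

(vi) *Output.* Propose direct service plus queue service, truncated to $[0,r_n\mathbf 1\{t\in I_n\}]$, and apply the guard.

The algorithm is causal. In particular, every early piece is known at the start of the block, so all bundles of an early group are formed then.

LEMMA 4. *If $\varepsilon\le1/6$, Algorithm 2 gives $\mathcal L(G)=O(\varepsilon^2W\ln^3W)$.*

The proof is in Section A.3. Up to logarithms, feedback of strength $\varepsilon$ costs $\varepsilon^2W$ per block and needs a buffer of size $\Phi^2/\varepsilon$. Our choice of $\varepsilon$ balances the two.

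### 3.4 The complete controller

**Algorithm 3**

(i) If $\varepsilon>1/6$, use $p_n(t)=r_n\mathbf Eu_n(t)$.

(ii) Otherwise, if $\kappa\le1/\varepsilon$, run Algorithm 1 on every piece.

(iii) Otherwise, in each block, run Algorithm 2 on the late poolable pieces and, separately, on the early poolable pieces. Run Algorithm 1 on the rest.

## 4. PERFORMANCE EVALUATION

We address two questions:

(i) How small a gap can real-time control guarantee?

(ii) Does shrinking-horizon model predictive control attain it?

*The gap of Algorithm 3.*

THEOREM 1. *Consider an instance of Section 2 satisfying (A1)–(A3). For every integer $\Delta\ge1$, Algorithm 3 is a real-time controller with*
$$\mathrm{Gap}\le CM^2\ln^4W\cdot\min\Big\{\frac{\kappa\Phi^2}{W},\Big(\frac{\Phi^2}{W}\Big)^{2/3}\Big\}+8\sigma^2\sum_{j\ge\Delta}f(j)^2,$$
*where $C$ is an absolute constant.*

The proof is in Section A.4. Taking $\Delta=\lceil\sqrt W\rceil$ and using $\Phi^2\le\Delta\|f\|^2$ shows that, for fixed $M$ and any fixed square-summable filter, the gap tends to 0 as $W\to\infty$. The convergence is uniform in the horizon, the capacity and the fleet.

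*The minimax gap.*

Say that $f$ has *index* $1/2$ if $\sum_j|f(j)|<\infty$ and $\sum_jf(j)\ne0$. Both example filters of [10] have this index.

Say that $f$ has index $\beta\in(0,1/2)$ if $j^{1/2+\beta}f(j)$ lies between two positive constants for all large $j$. In either case put
$$L=\big\lceil\max\{W/\kappa,\;W^{1/(1+\beta)}\}\big\rceil .$$

THEOREM 2. *Let $T\ge2W$.*

*(a) Suppose $f$ has index $\beta$. There is an instance satisfying (A1)–(A3), with all loads known in advance, on which every real-time controller has $\mathrm{Gap}\ge c_fM^2L^{-2\beta}/\ln W$. The constant $c_f>0$ depends only on $f$.*

*(b) Suppose $\kappa=\infty$. There is an instance satisfying (A1) and (A2), with $\sigma=0$, on which every real-time controller has $\mathrm{Gap}\ge cM^2W^{-2/3}$. The constant $c>0$ is absolute.*

The proof is in Section A.5. Together, the two theorems give our main result.

COROLLARY 1. *In the model of Section 2, suppose $f$ has index $\beta\in(0,1/2]$. For all $T\ge2W\ge4$ and $\kappa\in[1,\infty]$,*
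$$c_f\,\frac{M^2L^{-2\beta}}{\ln W}\;\le\;\mathrm{Gap}^*\;\le\;C_f\,M^2L^{-2\beta}\ln^4W .$$

*Proof.* The lower bound is Theorem 2(a). For $\beta=1/2$, take $\Delta$ large in Theorem 1. For $\beta<1/2$, take $\Delta=L$. Then $\Phi^2=O(L^{1-2\beta})$, and the tail sum is $O(L^{-2\beta})$. The first term of the minimum is $O(L^{-2\beta})$ when $W/\kappa$ determines $L$, and the second is otherwise. ■

Up to logarithms, the extreme cases are as follows.

| Filter | Bounded $\kappa$ | $\kappa=\infty$ |
|---|---|---|
| Index $1/2$ | $W^{-1}$ | $W^{-2/3}$ |
| Index $\beta<1/2$ | $W^{-2\beta}$ | $W^{-2\beta/(1+\beta)}$ |

The formula of [10] gives $T^{-2\beta}$, up to a logarithm. That rate therefore remains attainable without flatness when windows are comparable to the horizon and capacity is bounded. With unrestricted capacity it is unattainable in the worst case, because the offline optimum can have many short plateaus whose levels depend on future noise.

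The upper bound also covers other generation costs. Let $U$ satisfy $0\le U''\le2\Lambda$. The profile $d^*$ minimizes $\sum_tg(d(t))$ for every strictly convex $g$ [9], and hence for every convex $g$. Applying this to $g(y)=\Lambda y^2-U(y)$ gives
$$\frac1T\,\mathbf E\sum_t\big(U(d(t))-U(d^*(t))\big)\le\Lambda\cdot\mathrm{Gap}.$$

*Comparison with model predictive control.*

When all loads are known, the controller of [10] minimizes the remaining variance with the future base load replaced by its conditional mean. It applies the first step and repeats.

PROPOSITION 1. *Let $b(t)=e(t)$. Let there be one load, with window $\{1,\dots,T\}$ and $r=P=T/\sqrt{2\pi}$. The controller of [10] has $\liminf_{T\to\infty}\mathrm{Gap}\ge1/640$, while Algorithm 3 with $\Delta=1$ has $\mathrm{Gap}=O(T^{-2/3}\ln^4T)$.*

The proof is in Section A.6. In this example the realized base load often exceeds the planned level, a case excluded from the analysis in [10].

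## 5. CONCLUDING REMARKS

For Gaussian errors and independent bounded arrivals, the gap between real-time and offline control vanishes as windows grow, whether or not a flat schedule exists. For the filters in Corollary 1, the worst-case rate is set by one effective horizon that combines window length, charging capacity and error memory.

Several questions remain. The two bounds differ by a factor of order $\ln^5W$, and Algorithm 2 uses a conservative buffer that is useful only for very large $W$. A simple and efficient controller with the same rate would be valuable. Our proofs also do not cover non-Gaussian errors, unknown statistics, or the time-varying power bounds allowed in [10].

# APPENDIX

## A. PROOFS

We use three published Gaussian inequalities.

- **Poincaré [4].** If $g$ is Lipschitz, then $\operatorname{Var}g(e)\le\mathbf E\|\nabla g(e)\|^2$.
- **Talagrand [14].** Let $Z$ be standard normal, and let $g$ be nondecreasing. Then $\mathbf E(g(Z)-Z)^2$ is at most twice the relative entropy of the law of $g(Z)$ with respect to that of $Z$.
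- **Gaussian Hölder [6, Theorem 1].** Suppose a centered Gaussian vector $(Z_t)$ has covariance $\Sigma\preceq p\operatorname{diag}\Sigma$. Then $\mathbf E\prod_tg_t(Z_t)\le\prod_t(\mathbf Eg_t(Z_t)^p)^{1/p}$ for nonnegative measurable $g_t$.

The map $e\mapsto h$ has operator norm at most $\Phi$, and $\operatorname{Var}h(t)\ge1$. So the last inequality applies to $h$ with $p=\Phi^2$.

When $\varepsilon\le1/6$, we have $W\ge216\Phi^2$, $\ell>53$ and $Q\ge\ell/\varepsilon\ge6\ell$. The constants in Sections A.1–A.4 are absolute.

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Fix $\lambda$. The equation
$$d-\sum_{n:\,t\in I_n}w_nr_n[W(\lambda_n-d)]_0^1=b'(t)$$
has a unique solution $d^\circ(t)\ge0$, continuous in $\lambda$, because the sum is continuous and nonincreasing in $d$. An increase in $b'(t)$ equals the resulting increase in $d^\circ(t)$ plus the decrease in $x^\circ(t)$. This proves (b).

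Consider the cube $0\le\lambda_n\le2+\sum_iw_ir_i$. The function $r_n\sum_t\mathbf Eu_n(t)-P_n$ is negative on the lower face in coordinate $n$. On the upper face it equals $r_n|I_n|-P_n\ge0$. By the Poincaré–Miranda theorem, these functions have a common zero.

On $I_n$, the variable $u_n(t)$ is a fixed nonincreasing function of $d^\circ(t)$. Chebyshev's association inequality, with $t$ uniform on $I_n$, gives
$$\sum_{t\in I_n}\mathbf E\Big[\mathbf 1\{d^\circ(t)>2\}\Big(r_nu_n(t)-\frac{P_n}{|I_n|}\Big)\Big]\le0 .$$
Multiply by $w_n$, sum over $n$, and use (A2) to obtain
$$\sum_t\mathbf E\big[\mathbf 1\{d^\circ(t)>2\}(x^\circ(t)-1)\big]\le0.$$
Since $d^\circ(t)>2$ forces $x^\circ(t)>1$, we have $d^\circ(t)\le2$ almost surely. By continuity this holds for every value of $h(t)$. Replacing $\lambda_n$ by $\min\{\lambda_n,3\}$ now changes nothing. This proves (a).

For (c), every feasible schedule satisfies
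$$(d^\circ(t)-\lambda_n)(p_n(t)-r_nu_n(t))\ge-r_nu_n(t)/W .$$
Indeed, the left side is nonnegative when $u_n(t)\in\{0,1\}$. Otherwise $d^\circ(t)-\lambda_n=-u_n(t)/W$, and $p_n(t)\le r_n$.

Multiply by $X_n$, sum over $n$ and $t$, and take expectations. Since $X_n$ is independent of $e$, the terms in $\lambda_n$ cancel by (a). Hence
$$\mathbf E\langle d^\circ,x-x^\circ\rangle\ge-\sum_nw_nP_n/W\ge-T/W.$$
Finally, $\|b'+x\|^2\ge\|d^\circ\|^2+2\langle d^\circ,x-x^\circ\rangle$. ■

**Lemma 2.** By induction, the remaining energy lies between 0 and $r_n$ times the number of remaining slots. This gives (1).

After a downward correction no energy remains. After an upward correction the piece runs at full rate until its deadline. So all corrections have the same sign, which gives the identity. ■

### A.2 Proof of Lemma 3

**Step 1: the event $A_n$ is not too rare.** Let $S=\sum_tu_n(t)$. It lies in $[0,W]$ and has mean $k_n$. Therefore the events $\{S\ge k_n-1/W\}$ and $\{S\le k_n+1/W\}$ each have probability at least $1/(2W^2)$.

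Suppose $\mathbf P(A_n)\le1/(4W^2)$. Then $g=[S-k_n]_{-2/W}^{2/W}$ takes each of its extreme values with probability at least $1/(4W^2)$, so $\operatorname{Var}g\ge W^{-4}$.

The function $S$ is Lipschitz in $e$ with constant $W^{3/2}\Phi\le W^2$, and $\nabla g=0$ outside $A_n$. Poincaré's inequality gives $\operatorname{Var}g\le W^4\mathbf P(A_n)$. In all cases, then, $\mathbf P(A_n)\ge W^{-8}$.

By construction, $\tilde e$ has law $\nu_n$. Let $H_t$ be the relative entropy, with respect to the standard normal law, of the conditional law used at step $t$. The chain rule and Talagrand's inequality give
$$\sum_t\mathbf EH_t=\ln\frac1{\mathbf P(A_n)}\le8\ln W,\qquad \mathbf E\|e-\tilde e\|^2\le16\ln W. \tag{4}$$

**Step 2: threshold crossings are cheap.** Say that a threshold $\tau$ *flips* at $t$ if $\mathbf 1\{h(t)<\tau\}\ne\mathbf 1\{\tilde h(t)<\tau\}$. Infinite thresholds never flip and contribute zero below. We claim that, for any deterministic thresholds $\tau_t$,
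$$\sum_t\mathbf E\big[|h(t)-\tau_t|\,\mathbf 1\{\tau_t\text{ flips}\}\big]\le48\,\Phi^2\ln W. \tag{5}$$

Condition on $e(1),\dots,e(t-1)$, and write $h(t)=c_t+e(t)$ and $\tilde h(t)=\tilde c_t+\tilde e(t)$. Put $\alpha=\tau_t-c_t$ and $\tilde\alpha=\tau_t-\tilde c_t$. By monotonicity, $\{\tilde e(t)<\tilde\alpha\}=\{e(t)<\alpha'\}$ almost surely for some $\alpha'\in[-\infty,\infty]$.

The conditional expectation in (5) is the integral of $|v-\alpha|\,d\mathcal N(v)$ between $\alpha$ and $\alpha'$. Points with $|v-\alpha|\le2|\alpha-\tilde\alpha|$ contribute at most $2(c_t-\tilde c_t)^2$. Every other point lies between $\tilde\alpha$ and $\alpha'$ and satisfies $|v-\alpha|\le2|v-\tilde\alpha|$.

Comparing a square with its inscribed disc gives $(2\mathcal N(v)-1)^2\ge1-\exp(-v^2/2)$. Hence $\mathcal N(1-\mathcal N)\le\mathcal N'$, and $\psi=\ln(\mathcal N/(1-\mathcal N))$ has derivative at least 1. Therefore
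$$\int_{\tilde\alpha}^{\alpha'}(v-\tilde\alpha)\,d\mathcal N(v)\le\int_{\tilde\alpha}^{\alpha'}(\psi(v)-\psi(\tilde\alpha))\,d\mathcal N(v)=\mathrm{kl}\big(\mathcal N(\alpha')\,\|\,\mathcal N(\tilde\alpha)\big)\le H_t .$$
Here kl is binary relative entropy, and the last step is the data processing inequality.

The conditional expectation is thus at most $2(c_t-\tilde c_t)^2+2H_t$. Since $\|c-\tilde c\|\le\Phi\|e-\tilde e\|$, (4) proves (5).

**Step 3: summing over pieces.** For $t\in I_n$ and $s\in(0,1)$, write
$$\{u_n(t)>s\}=\{h(t)<\tau_{n,t}(s)\}.$$
At a finite threshold, $d^\circ(t)$ equals $\lambda_n-s/W$. Put
$$\chi=\mathbf 1\{\tilde h(t)<\tau_{n,t}(s)\}-\mathbf 1\{h(t)<\tau_{n,t}(s)\},$$
where $\tilde h$ belongs to piece $n$. Then $\tilde u_n(t)-u_n(t)=\int_0^1\chi\,ds$. Define
$$\bar z(t)=\sum_{n\in G}w_nr_n(\tilde u_n(t)-u_n(t)).$$

By Lemma 1(b),
$$d^\circ(t)\chi\le\lambda_n\chi+|h(t)-\tau_{n,t}(s)|\,|\chi|+\mathbf 1\{u_n(t)>s\}/W .$$
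Integrate over $s$ and sum over $t$. Using (5) and $|\sum_t\tilde u_n(t)-k_n|\le2/W$, we get
$$\mathbf E\langle d^\circ,\bar z\rangle\le\sum_{n\in G}w_nr_n\Big(\frac6W+48\Phi^2\ln W+\frac{k_n}W\Big)=O(r(G)\Phi^2\ln W+1).$$

For the quadratic term, fix $t$ and give the pairs $(n,s)$ the measure $w_nr_n\,ds$. Every $u_n(t)$ is nonincreasing in $h(t)$, and $x^\circ(t)$ is 1-Lipschitz. So the pairs whose thresholds lie in an interval have measure at most the length of that interval.

Consequently, a set of pairs with finite thresholds and measure $y$ has $\int|h(t)-\tau_{n,t}(s)|\ge y^2/4$. Apply this to the pairs that flip, whose measure is at least $|\bar z(t)|$. Then (5) gives
$$\mathbf E\|\bar z\|^2\le192\,r(G)\Phi^2\ln W.$$

**Step 4: arrivals and the guard.** Given $e$, the realized total proposal has mean $\sum_nw_nr_n\tilde u_n(t)$. A batch proposes at most its total rate in $G$ in each slot, and at most $1+2/W\le2$ over the block. By independence, the conditional variances sum over $t$ to at most $2r(G)$. These fluctuations do not affect the linear term.

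By Lemma 2, the guard changes the proposals by at most $(2/W)\sum_{n\in G}X_nr_n$ in total. This quantity has second moment at most $4(r(G)^2+r(G))/W^2=O(1)$. Combining the estimates proves the lemma. ■

### A.3 Proof of Lemma 4

**Step 1: two concentration bounds.** Both use $\exp(y)\le1+y+y^2$ for $|y|\le1$.

First, let $g_t\in[0,c]$ be a function of $h(t)$. Then
$$\mathbf P\Big(\Big|\sum_t(g_t-\mathbf Eg_t)\Big|>\varepsilon\sum_t\mathbf Eg_t+cQ\Big)\le2W^{-10}. \tag{6}$$
To see this, take $\theta=\varepsilon/(c\Phi^2)$. The Gaussian Hölder inequality bounds $\mathbf E\exp(\pm\theta\sum_t(g_t-\mathbf Eg_t))$ by $\exp(\theta\varepsilon\sum_t\mathbf Eg_t)$. Since $\theta cQ=\ell$, Markov's inequality gives (6).

Second, let $Z$ be a function of the batches. Suppose that emptying batch $j$ lowers $Z$ by an amount in $[0,y_j]$, where $y_j\le1$ depends only on that batch. For $0<\theta\le1$,
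$$\mathbf P\Big(|Z-\mathbf EZ|>\theta\sum_j\mathbf Ey_j+\ell/\theta\Big)\le2W^{-10}. \tag{7}$$
Indeed, the $j$th Doob increment of $Z$ is a variable in $[0,y_j]$ minus its conditional mean. Its conditional exponential moments at $\pm\theta$ are therefore at most $\exp(\theta^2\mathbf Ey_j)$.

**Step 2: direct service leaves room for feedback.** Fix a regular slot and condition on $e$. This determines every $\mu_n(t)$. We drop $t$ from the notation.

Let $m_j$ be the contribution of batch $j$ to $m$. If $\mu_n>0$, then $\eta_n=Q/k_n$. Cauchy–Schwarz within the batch gives
$$m_j^2\le\Big(\sum_{n\in j}X_nP_n\Big)\Big(\sum_{n\in j}X_n\frac{\mu_n^2}{P_n}\Big)\le\frac1Q\sum_{n\in j}X_n\eta_n\mu_n. \tag{8}$$
In particular $Qm_j\le1$, so
$$\exp(Qm_j)\le1+Q\sum_{n\in j}X_n(1+\eta_n)\mu_n.$$
Since $(1+\eta_n)\mu_n\le r_nu_n$, it follows that $\mathbf E[\exp(Q(m-x_G))\mid e]\le1$. Hence
$$\mathbf E\big((m-x_G)^+\big)^2\le2/Q^2\le2\varepsilon^2. \tag{9}$$

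Now put $x'=(1-3\varepsilon)x_G$ and $v=\max\{m,x'-\varepsilon\}$. We claim that
$$\mathbf E[v\mid e]\le x'. \tag{10}$$
Let $\gamma_0=\sum_nw_n\eta_nr_nu_n$. By (3), $\eta_n\ge\min\{1,\ell\varepsilon\}\ge6\varepsilon$. Thus $\gamma_0\ge6\varepsilon x_G$, and
$$\gamma:=x'-\mathbf E[m\mid e]\ge\gamma_0-3\varepsilon x_G\ge\gamma_0/2.$$
By (8), $\operatorname{Var}(m\mid e)\le\gamma_0/Q\le2\varepsilon\gamma$. Therefore
$$\mathbf E\big[\,|m-x'+\varepsilon|\;\big|\;e\big]\le\sqrt{(\varepsilon-\gamma)^2+2\varepsilon\gamma}\le\varepsilon+\gamma .$$
The identity $2\max\{y,y'\}=y+y'+|y-y'|$ now gives (10).

**Step 3: a good event.** For an interval $I$ of regular slots, let $E_I=\sum_{t\in I}\mathbf Ex_G(t)$. Say that piece $n$ *fails* if
$$\Big|r_n\sum_{s\le t}o_n(s)-\Gamma_n(t)\Big|>2Qr_n\quad\text{for some }t.$$
Let $\mathcal E$ be the event that the following statements all hold.

- **(E1)** For every $I$, we have $|\sum_Ix_G-E_I|\le\varepsilon E_I+2Q$ and $|\sum_Ia-E_I|\le\varepsilon E_I+Q$.
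- **(E2)** For every $I$, we have $\sum_Iv\le(1-2\varepsilon)\sum_Ix_G+Q$.
- **(E3)** At every regular slot, the realized upper and middle pieces have total rate at most $10\ell$. If the lower layer is nonempty, the realized middle pieces have total rate at least 6.
- **(E4)** The realized pieces that fail have total energy at most 1.

Statement (E1) follows from (6) and from (7) with $\theta=\varepsilon$. Statement (E2) follows from (10) and from (7) conditional on $e$, where $y_j$ is the direct service to batch $j$ during $I$.

For (E3), use (7) with $\theta=1/2$. The expected rate of the upper and middle layers together is at most $5\ell$. If the lower layer is nonempty, the expected middle rate exceeds $5\ell-5$.

For (E4), note that $\varepsilon k_n\le Q$. By (6), each piece fails with probability at most $2W^{-9}$. The expected failed energy is thus at most $4W^{-8}$, and Markov's inequality applies.

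A union bound gives $\mathbf P(\mathcal E^c)=O(W^{-8})$. Steps 4–6 take place on $\mathcal E$.

**Step 4: the feedback is stable.** If the first case of the feedback rule is used throughout $I$, then (E1) and (E2) give $\sum_I(\hat x-a)\le4Q$. If the second case is used throughout $I$, then $\sum_I(\hat x-a)\ge-4Q$, because $(1+3\varepsilon)(1-\varepsilon)\ge1+\varepsilon$.

In a single regular slot, $\hat x\le10\ell$ and $a\le3+Q$. Apply these bounds from the last slot at which $D$ entered or left $(0,\infty)$, or from the first regular slot if there is none. This gives
$$|D(t)|\le6Q\quad\text{for all }t. \tag{11}$$

**Step 5: the queue stays within its buffer.** Let $N(t)$ be the energy of all bundles stamped at most $t$, and let $N_{\rm res}(t)$ be the part in reserve bundles. For regular $t$,
$$Y(t)-N(t)=D(t)+\sum_nX_n\delta_n(t)+\Big(\sum_nX_nR_n\mathbf 1\{t_n\le t\}-N_{\rm res}(t)\Big),$$
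where
$$\delta_n(t)=\Gamma_n(t)-\sum_{s\le t}\mu_n(s)-R_n\mathbf 1\{t_n\le t\}.$$

After each slot of the sweep, the heap holds at most $6\cdot3Q$. The last bracket is one such heap content for a late group, and a difference of two for an early group. Its absolute value is thus at most $18Q$.

A failed piece has $|\delta_n(t)|\le P_n$. Consider a piece that does not fail. Since $\eta_nP_n\le Qr_n$, its cumulative direct service lies between $\Gamma_n(t)-3Qr_n$ and $\Gamma_n(t)+2Qr_n$. So $|\delta_n(t)|\le5Qr_n$.

The regular slots at which this piece is upper or middle form an interval. By the end of that interval, its direct service has reached $\Gamma_n-R_n$. We have $\delta_n(t)=0$ in each of three cases:

- The interval is empty.
- It starts after $t+1$. Then no direct service is due and $t_n>t$.
- It ends before $t$ and the piece is not stranded. Then $t_n\le t$ or $R_n=0$.

Every stranded piece is upper at the regular slot next to $J$. By (E3), applied at that slot, at $t$ and at $t+1$ if it is regular, the remaining realized pieces have total rate at most $30\ell$. Hence
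$$|Y(t)-N(t)|\le6Q+150\ell Q+1+18Q\le B. \tag{12}$$

**Step 6: the proposals respect windows and rate limits.** Consider first a late group. By (12), no bundle is called for before its stamp. At most $2B$ is left when $J$ begins, so the queue empties. For an early group, (12) shows that every bundle is finished by its stamp.

A bundle contains only pieces that are present and not upper at its stamp. By the monotonicity of positions and the shape of the windows, they are also present and not upper whenever it is served.

A piece that is not upper has $u_n(t)\le1/2$. This is because all present pieces before it have at least the same value of $u$, while $x_G(t)\le2$. Its direct service is therefore at most $r_n/2$, including on $J$.

Next, component $n$ of any bundle is at most $r_n/6$ times the energy of that bundle. This is immediate for reserve bundles. In a slot bundle, every component is at most $r_n\mathbf Eu_*(t)$, with equality for the realized middle pieces, so it follows from (E3).

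The queue power is at most 3, since $\hat x-m\le(1+3\varepsilon)x_G\le3$. Thus the queue gives piece $n$ at most $r_n/2$, and no proposal is truncated.

The proposals to a piece sum to $P_n$ unless it fails, is stranded, or has energy left in the heap. Pieces of the last two kinds have total rate at most $10\ell+6$. Those among them that do not fail lack at most $3Qr_n$ each. By Lemma 2 and (E4), the guard changes the aggregate by $O(B)$ in total and by $O(\ell)$ in any slot.

Put $\rho(t)=\sum_nX_np_n(t)-\hat x(t)$. Apart from the guard, $\rho$ has two sources. Queue service on $J$ totals at most $2B$. The unused part of $\hat x-m$ at regular slots totals at most $3B$, by (12). Hence
$$\sum_t|\rho(t)|=O(B),\qquad\max_t|\rho(t)|=O(\ell). \tag{13}$$

**Step 7: the loss.** Let $\mathcal P=\sum_nX_nP_n$. On every outcome, both $\sum_t|\rho(t)|$ and $|D(t)|$ are at most $3(\mathcal P+W)$. Also $\mathbf E\mathcal P^4=O(W^4)$, since $\mathcal P$ is a sum of independent variables in $[0,1]$ with total mean at most $2W$.

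Cauchy–Schwarz on $\mathcal E^c$, together with (11) and (13), gives
$$\mathbf E\sum_t|\rho(t)|=O(B),\qquad\mathbf E\|\rho\|^2=O(\ell B),\qquad\mathbf E|D(t)|=O(Q).$$

We have $z=\hat x-x_G+\rho$. At regular slots, $|\hat x-x_G|\le7\varepsilon+(m-x_G)^+$, so (9) gives $\mathbf E(\hat x-x_G)^2=O(\varepsilon^2)$. On $J$, we have $\mathbf E(a-x_G)^2=O(1)$. Therefore
$$\mathbf E\|z\|^2=O(\varepsilon^2W+\ell B).$$

For the linear term, let $\phi(t)$ be the minimum of $d_{\min}(s)$ over the slots $s\ge t$ of the block for a late group, and over $s\le t$ for an early group. This function is deterministic and monotone, with values in $[0,2]$.

If $x_G(t)>0$, some piece with $t\in I_n$ has $d^\circ(t)<\lambda_n$. Then (3) gives $0\le d^\circ(t)-\phi(t)\le2\varepsilon$. If $x_G(t)=0$ at a regular slot, then $\hat x(t)=0$. Consequently
$$\mathbf E\langle d^\circ-\phi,\hat x-x_G\rangle=O(\varepsilon^2W+B).$$

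Finally, $\mathbf Ex_G=\mathbf Ea$. Summation by parts gives
$$\mathbf E\langle\phi,\hat x-x_G\rangle=\sum_t\phi(t)\,\mathbf E[D(t)-D(t-1)]=O(Q).$$
Altogether, $\mathcal L(G)=O(\varepsilon^2W+\ell B)=O(\varepsilon^2W\ln^3W)$. ■

### A.4 Proof of Theorem 1

**The pieces that cannot be pooled have small total rate.** Suppose $\varepsilon\le1/6$ and fix a block. Since $\sum_nw_nP_n\le2W$, the pieces with $k_n>\varepsilon W$ have expected total rate at most $2/\varepsilon$.

Now take the late pieces that violate the second condition in (3). Sort their thresholds into at most $3/\varepsilon+1$ bins of width $\varepsilon$. Their windows are nested. In a given bin, choose a piece $i$ with the smallest window.

For some $t\in I_i$ and some value of $h(t)$, we have $d^\circ(t)<\lambda_i-2\varepsilon$. Every piece $n$ in the bin is present at this $t$ and satisfies $\lambda_n-d^\circ(t)>\varepsilon\ge1/W$. So $u_n(t)=1$ for all of them, and the expected rate of the bin is at most $x^\circ(t)\le2$.

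The same argument applies to early pieces. The non-poolable pieces therefore have expected total rate at most
$$2/\varepsilon+4(3/\varepsilon+1)\le15/\varepsilon\le W. \tag{14}$$

**The surrogate problem.** For a base load $c$, let
$$\mathcal R(c)=\|c+x\|^2-\min_y\|c+y\|^2,$$
where $x$ is the output of Algorithm 3 and $y$ ranges over the feasible aggregate schedules of the realized loads.

Each block has at most three groups. Expanding the square and using Lemma 1(c),
$$\mathbf E\mathcal R(b')\le\sum_G\mathcal L(G)+2T/W.$$

We bound the loss of one block in each case of Algorithm 3.

- In case (i), it is $O(W)$, because $x(t)$ has bounded mean and variance. Here $\min\{\kappa\varepsilon^3,\varepsilon^2\}\ge1/216$.
- In case (ii), every piece is present at the first or last slot, so $r(G)\le2\kappa\le W$. Lemma 3 gives $O(\kappa\varepsilon^3W\ln W)$.
- In case (iii), Lemmas 3 and 4 and (14) give $O(\varepsilon^2W\ln^3W)$.

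There are at most $2T/W$ blocks. Returning to the original units,
$$\mathbf E\mathcal R(b')=O\big(TM^2\ln^4W\cdot\min\{\kappa\varepsilon^3,\varepsilon^2\}\big). \tag{15}$$

**The true base load.** Let $y$ be optimal for $b$. By (2), $\|x-y\|^2\le\mathcal R(b)$. Hence
$$\mathcal R(b)\le\mathcal R(b')+2\langle b-b',x-y\rangle\le\mathcal R(b')+2\|b-b'\|^2+\tfrac12\mathcal R(b).$$
So $\mathcal R(b)\le2\mathcal R(b')+4\|b-b'\|^2$.

A standard normal $Z$ satisfies $\mathbf E((|Z|-k)^+)^2\le\exp(-k^2/2)$ for $k\ge0$. It follows that
$$\mathbf E(b(t)-b'(t))^2\le2\sigma^2\sum_{j\ge\Delta}f(j)^2+2M^2/W.$$
Since $\mathrm{Gap}=\mathbf E\mathcal R(b)/T$, the theorem follows from (15). ■

### A.5 Proof of Theorem 2

By scaling, take $M=1$. For part (b), use $\beta=1/2$, so that $L=\lceil W^{2/3}\rceil$. In both parts $2\le L\le W$. Put $K=\lfloor W/L\rfloor$. Then $KL\ge W/2$ and $K\le\min\{\kappa,L^\beta\}$.

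**The instance.** Repeat the following pattern on $\lfloor T/(2W)\rfloor$ disjoint periods of $2W$ slots. Any leftover slots have $\bar b=0$ and no deferrable loads. The offline problem separates over periods.

A period begins with $K$ *steps* of $L$ slots each. Set $\bar b=k/(8K)$ on step $k$, and $\bar b=1$ on the rest of the period. At the start of each step, a known *large* load arrives with energy $L/4$ and rate limit 1. Every deadline is the end of the period.

Let $c_0>0$ be a small constant. In part (a) it may depend on $f$, as may the constants below.

- For (a), set $\sigma=s:=c_0/\sqrt{\ln W}$ and $\xi(t)=b(t)-\bar b(t)$.
- For (b), set $\sigma=0$ and $s:=c_0$. Independently at each slot of the steps, with probability $1/2$, a *small* load arrives with energy and rate limit $2c_0$. Let $\xi(t)$ be the small-load energy arriving at $t$.

Conditions (A1)–(A3) hold for small $c_0$.

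**The offline optimum.** Let $\bar\xi_k$ be the average of $\xi$ on step $k$, and put
$$y_k=\frac k{8K}+\frac14+\bar\xi_k.$$
Let $\hat y$ be the isotonic regression of $y$ [8]:
$$\hat y_k=\max_{j\le k}\,\min_{i\ge k}\,\frac{y_j+\dots+y_i}{i-j+1}. \tag{16}$$
It is nondecreasing. On each maximal run where it is constant, it equals the average of $y$. The average of $y$ over any initial part of the run is at least this value.

Suppose $|\xi|\le1/16$ throughout the period. Serve the small loads on arrival. Serve the large loads in arrival order, with total power $\hat y_k-\bar b(t)-\xi(t)$ on step $k$.

This power lies in $[0,1/2]$. By the properties of runs, no energy is served before it arrives, and every load finishes in the run in which it arrives.

The aggregate load is $\hat y_k\le7/16$ on step $k$, and at least $15/16$ after the steps. So each load is served only where the aggregate load is smallest in its window. The schedule is therefore optimal, and $d^*=\hat y_k$ on step $k$.

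**A step usually has its own level.** We have $\operatorname{Var}\bar\xi_j=O(s^2L^{-2\beta})$. This is immediate in part (b) and for summable filters. For $\beta<1/2$, split the filter at lag $L$ to obtain the bound
$$\frac{2s^2}L\Big(\sum_{i<L}|f(i)|\Big)^2+2s^2\sum_{i\ge L}f(i)^2.$$

Fix $k$. By Chebyshev's inequality, the bounds
$$|\bar\xi_j-\mathbf E\bar\xi_j|\le\frac{\max\{1,|j-k|\}}{16K}\qquad\text{for all }j$$
fail with probability $O(K^2s^2L^{-2\beta})=O(s^2)$. When they hold, $y_j\le y_k\le y_i$ for all $j<k<i$, and (16) gives $\hat y_k=y_k$.

In part (a), a Gaussian union bound makes $\mathbf P(\max_t|\xi(t)|>1/16)$ over one period as small as we wish when $c_0$ is small. In part (b) this probability is zero. We may therefore fix $c_0$ so that
$$\mathbf P(d^*=y_k\text{ on step }k)\ge31/32. \tag{17}$$

**That level cannot be predicted.** Let $\zeta$ be the contribution to $y_k$ of the innovations, or centered arrivals, in the last $\lfloor L/2\rfloor$ slots of step $k$. In part (a),
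$$\mathbf E\zeta^2=\frac{s^2}{L^2}\sum_{0\le i<\lfloor L/2\rfloor}\Big(\sum_{j=0}^{i}f(j)\Big)^2\ge c\,s^2L^{-2\beta}.$$
The same lower bound holds in part (b), where $\mathbf E\zeta^2=s^2\lfloor L/2\rfloor/L^2$.

The variable $\zeta$ is symmetric, and $\mathbf E\zeta^4\le3(\mathbf E\zeta^2)^2$. The Paley–Zygmund inequality gives $\mathbf P(\zeta^2\ge\mathbf E\zeta^2/4)\ge3/16$.

Let $t$ be one of the first $\lceil L/2\rceil$ slots of the step. For any real-time controller, $d(t)-y_k+\zeta$ is independent of $\zeta$. By symmetry,
$$\mathbf P\big((d(t)-y_k)^2\ge\mathbf E\zeta^2/4\big)\ge3/32.$$
Together with (17), this gives $\mathbf E(d(t)-d^*(t))^2\ge\mathbf E\zeta^2/64$.

At least $T/16$ slots are of this kind. By (2), $\mathrm{Gap}\ge c's^2L^{-2\beta}$, which proves both parts. ■

### A.6 Proof of Proposition 1

The offline optimum is $d^*(t)=\max\{e(t),c_T\}$, where $\sum_t(c_T-e(t))^+=T/\sqrt{2\pi}$. Since $\mathbf E(-e(t))^+=1/\sqrt{2\pi}$, the law of large numbers gives $c_T\to0$ in probability.

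With remaining energy $y$ at slot $t$, the controller of [10] charges $(c-e(t))^+$, where
$$(c-e(t))^++(T-t)c^+=y.$$
With probability tending to 1, we have $\max_t|e(t)|\le\sqrt T$ and $\sum_{t\le T/20}|e(t)|\le T/20$.

On this event, consider $t\le T/20$. We have $c\le1$, so at most $T/10$ energy is used in these slots. Hence $y\ge0.29\,T$ throughout them. Since $y\le Tc^++|e(t)|$, it follows that $d(t)\ge c\ge1/4$ for large $T$.

Asymptotically, half of these slots have $e(t)<0$, and there $d^*(t)\le c_T^+$. By (2),
$$\liminf_{T\to\infty}\mathrm{Gap}\ge\frac1{20}\cdot\frac12\cdot\frac1{16}=\frac1{640}.$$
The bound for Algorithm 3 is Theorem 1 with $W=T$, $M=1$, $\Delta=1$ and $\kappa=\infty$. ■
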